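\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\AC}{\mathcal{AC}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\dset}{\mathit{dset}}
\newcommand{\dcard}{\mathit{dcard}}

\begin{document}
\title{Repairing digits instead of values:\\
consistent query answers under aggregate constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Repairing digits instead of values}
\institute{}
\maketitle

\begin{abstract}
Repairs of numerical databases under linear aggregate constraints are studied
when minimality is measured on the changed digits, as suggested by character
recognition errors, rather than on whole values. Values are natural numbers
of unbounded length, whose leading zeros can be changed too, and queries are
ground atoms. If repairs change an inclusion-minimal set of digits, the data
complexity of consistent query answering rises from $\Pi_2^p$-complete to
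EXPSPACE-complete when the bases in use have a common power, in particular
when there is one base. Otherwise, for instance when decimal and binary values
are mixed, the problem is undecidable. Both lower bounds hold for fixed
\emph{steady} constraints, which never select or join on updatable values.
If repairs change the fewest digits, the problem is
$\Delta_2^p[\log n]$-complete for bases with a common power, and decidable for
any two bases. Both semantics are tractable for one base and steady
constraints that split into independent groups of boundedly many inequalities,
as in a cash budget.
\end{abstract}

\section{Introduction}
Numerical documents are often redundant: totals are printed next to the items
they summarize, and balances next to the totals. When such a document is
digitized, the redundancy can be used to detect and correct errors. Flesca,
Furfaro and Parisi~\cite{FFP05} formalized it by \emph{aggregate constraints},
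that is, linear inequalities between sum queries. A \emph{repair} updates
numerical values so that the constraints hold. It is \emph{set}-minimal if the
set of updated values is minimal under inclusion, and \emph{card}-minimal if
this set has minimum size. A fact is a \emph{consistent answer} if it holds
after every minimal repair.

The motivating application of~\cite{FFP05} is optical character recognition
(OCR). Repairs work on values rather than tuples because an OCR tool is
unlikely to lose or invent a row. The same reasoning can be taken one step
further: what the tool misreads is a symbol, and the other symbols of the
number may well be correct.

\begin{example}\label{ex:intro}
The following section of a cash budget was acquired from paper. Its two detail
items should add up to the total.
\begin{center}
\begin{tabular}{|l|c|r|}
\hline
\textbf{\textit{Subsection}} & \textbf{\textit{Type}} & \textbf{\textit{Value}}\\
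\hline
cash sales & det & 130\\
receivables & det & 140\\
total cash receipts & aggr & 210\\
\hline
\end{tabular}
\end{center}
There are three \emph{card}-minimal repairs, namely $130\to 70$, $140\to 80$
and $210\to 270$, so none of the tuples is a consistent answer. However, each
of the first two repairs assumes two wrong symbols. The third assumes only
that a $7$ was read as a $1$, and it is the unique repair that changes one
digit.
\end{example}

We ask what becomes of consistent query answering when the two minimality
criteria are applied to digits. If every value is confined to polynomially
many digits, the upper bounds of~\cite{FFP05} carry over by guessing and
checking. At the value level no such restriction has to be imposed, since
Lemma~1 of~\cite{FFP05} shows that short repairs always suffice. We show that
the corresponding statement holds when digits are counted, but fails when sets
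of digits are compared. In the latter case the answer to a query may depend on
repairs with doubly exponentially many digits. If decimal values (say, from a
scanned report) are checked against binary ones (say, from a sensor), no
computable number of digits suffices. Thus the linearity of the constraints,
which is the source of decidability in~\cite{FFP05}, no longer guarantees it.

\subsection{Related Work}
Repair-based consistent answers originate in~\cite{ABC99}. For aggregate
constraints and ground atomic queries, their data complexity is
$\Pi_2^p$-complete under the \emph{set}-minimal semantics and
$\Delta_2^p[\log n]$-complete under the \emph{card}-minimal
one~\cite{FFP05}. The journal version~\cite{FFP10} studies the subclass of
steady constraints and gives a method for computing repairs under them.
In~\cite{BBFL08} numerical repairs minimize a squared distance, and
undecidability is obtained from non-linear aggregate constraints. Consistent
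query answering can also be undecidable for tuple-generating
dependencies~\cite{CFK15}, where repairs may insert unboundedly many tuples.
In our setting the constraints are linear and no tuple is inserted.

In the editing of survey data, the principle of changing the fewest fields is
due to Fellegi and Holt~\cite{FH76}; see~\cite{Tables26} for a recent analysis
of tables with totals. The works closest to ours in motivation are those of
Scholtus, who corrects simple typing errors by means of balance
equations~\cite{Sch09} and extends the Fellegi--Holt principle to other edit
operations~\cite{Sch16}. They aim at computing a corrected record. We know of
no earlier study of consistent answers over digit-level repairs.

Our techniques come from the connection between arithmetic and finite
automata~\cite{BHMV94,BC96}. Haase and Pi\'orkowski~\cite{HP23} proved
EXPSPACE-hardness of the $\exists^*\forall^*\exists^*$ fragment of B\"uchi
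arithmetic, from the tiling problem that we also use. Arithmetic with digit
predicates for two multiplicatively independent bases is
undecidable~\cite{Vil92}, even with predicates for the powers
only~\cite{HS22} and with one quantifier alternation~\cite{EA26}. With two
power predicates the existential fragment is decidable~\cite{KLNOW24}. These
lower bounds do not apply directly to repairs: steady constraints give just a
conjunction of linear inequalities, with no digit predicate, negation or
quantifier, and a repair and its competitors must satisfy the \emph{same}
conjunction. Our main step (Lemma~\ref{lem:switch}) obtains the missing
expressive power from minimality alone. We combine it with three known ideas:
simulating a computation in the digits of masked numbers~\cite{JM84},
accepting the words that are not valid computations~\cite{MS72}, and matching
distant positions of a word through data values~\cite{NSV04}.

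\subsection{Main Contribution}
We define the \emph{dset}-minimal and the \emph{dcard}-minimal semantics, the
digit-level counterparts of those of~\cite{FFP05}, for measure values in $\N$
of unbounded length. For ground atomic queries, the data complexity of
consistent query answering is as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
unit of change & inclusion & cardinality\\
\hline
value \cite{FFP05} & $\Pi_2^p$-complete & $\Delta_2^p[\log n]$-complete\\
digit, bases with a common power & EXPSPACE-complete & $\Delta_2^p[\log n]$-complete\\
digit, any other set of bases & undecidable & decidable for two bases\\
\hline
\end{tabular}
\end{center}
Our upper bounds hold for every fixed set of aggregate constraints. Our lower
bounds hold for particular fixed sets of steady constraints, which use
inequalities.

We also show that digits can make the problem easier. With one base and steady
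constraints whose ground inequalities fall into independent groups of bounded
size, both digit-level semantics are tractable, however many values an
inequality involves. This covers the cash budgets of~\cite{FFP05} with values
in $\N$, on which the value-level \emph{set}-minimal semantics is coNP-hard.

\section{Preliminaries}
A database scheme designates some attributes as \emph{measure attributes}.
These range over $\N$, and each has a \emph{base} $b\ge2$ in which its values
are written. The other attributes of a relation contain a key, so updates
never merge tuples. All numerical constants are rational, and numbers in the
input are in positional notation.

A finite set of bases is \emph{dependent} if some integer $B>1$ is a power of
each of them. Examples are $\{10\}$ and $\{2,8,16\}$. Dependence of two bases
is an equivalence relation, so any other set contains two \emph{independent}
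bases, such as $2$ and $10$.

\subsection{Aggregate constraints}
We recall the definitions of~\cite{FFP05}. An \emph{aggregation function}
$\chi(X)$ is a query
\[
\texttt{SELECT sum}(e)\ \texttt{FROM}\ R\ \texttt{WHERE}\ \psi(X),
\]
where $e$ is an affine combination of attributes of $R$ and $\psi$ is a
boolean combination of comparisons between attributes, constants and the
parameters $X$. An empty sum is $0$.

\begin{definition}[Aggregate constraint]
An \emph{aggregate constraint} is a universally quantified implication
$\phi\Rightarrow\sum_i c_i\,\chi_i(X_i)\le c_0$, where $\phi$ is a conjunction
of atoms, the $c_i$ are constants, and each $X_i$ lists constants and
variables of $\phi$. It is \emph{steady} (cf.~\cite{FFP10}) if no measure
attribute occurs in a \texttt{WHERE} clause, and each measure position of
$\phi$ holds a variable that occurs nowhere else.
\end{definition}
Variables occurring once are written `\_'. An equation stands for two
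inequalities.

\subsection{Updates}
A \emph{cell} of a database $D$ is a pair formed by a tuple and one of its
measure attributes. We number the cells $1,\dots,n$. For $x\in\N^n$, $D[x]$ is
the database obtained by giving cell $i$ the value $x_i$. The \emph{digit at
position $j$} of a number $v$ in base $b$ is $\lfloor v/b^j\rfloor\bmod b$.
Thus a number has a digit at every position $j\in\N$, and almost all of these
digits are $0$.

\begin{definition}[Changed places]
A \emph{place} is a pair $(i,j)$ of a cell and a position. For $x\in\N^n$,
$\delta(x)$ is the finite set of places $(i,j)$ such that $x_i$ and the value
stored in cell $i$ have different digits at position $j$, in the base of that
cell.
\end{definition}

\section{Repairing digits}
\begin{definition}[Repair]
Given a database $D$ and a set $\AC$ of aggregate constraints, a \emph{repair}
is a vector $x\in\N^n$ such that $D[x]\models\AC$. A \emph{query} is a ground
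atom $q$, and a repair $x$ \emph{falsifies} $q$ if $q\notin D[x]$.
\end{definition}

These are the repairs of~\cite{FFP05}, described by their results. Only
minimality will be different. All our bounds refer to data complexity: the
scheme and $\AC$ are fixed. For a given set of bases, we call a problem
\emph{complete} for a class if it belongs to the class for every scheme with
these bases and every $\AC$, and is hard for some such scheme and some set of
\emph{steady} constraints.

A \emph{system} is a finite conjunction of linear inequalities with integer
coefficients, in variables ranging over $\N$. The next two lemmas translate
between databases and systems. The first follows the idea of Lemma~1
of~\cite{FFP05}.

\begin{lemma}\label{lem:linear}
Given $D$ and $q$, one can list in exponential time systems of polynomial size
such that the union of their solution sets is the set of repairs. The same
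holds for the set of repairs falsifying $q$.
\end{lemma}
\begin{proof}
Fix the outcome ($<$, $=$ or $>$) of every comparison of some $x_i$ with some
$x_{i'}$ or with a numerical constant of $D$, $\AC$ or $q$. These outcomes
determine which choices of tuples match the body of a constraint, which tuples
each aggregation function then selects, and whether $q\in D[x]$. Each of the
polynomially many matches therefore gives one linear inequality in $x$. Add
the comparisons themselves, clear denominators, and replace $u<v$ by
$u+1\le v$. This gives one system for each choice of outcomes. For the second
claim, keep the choices under which $q$ is false. \qed
\end{proof}

\begin{lemma}\label{lem:encode}
For every finite set $\BB$ of bases there are a scheme and a set $\AC_\BB$ of
steady constraints with the following property. Let $E$ be a system with
coefficients in unary, in which each variable is assigned a base in $\BB$. One
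can build in polynomial time a database $D_E$ whose cells all store $0$ and
are partitioned into nonempty groups, one for each variable and having its
base. The repairs of $D_E$ are the vectors which are constant on each group
and whose values solve $E$.
\end{lemma}
\begin{proof}
Add the inequality $-v\le0$ for each variable $v$. By repeating variables,
write each inequality as $c\pm v_1\pm\dots\pm v_k\le0$. Store its identifier
and its constant $c$ in a relation $\mathit{Row}(\mathit{Id},\mathit{Const})$.
Store each occurrence of a variable of base $b$ as a tuple of
$\mathit{Occ}_b(\mathit{Id},\mathit{Var},\mathit{Row},\mathit{Sign},\mathit{Val})$,
where $\mathit{Val}$ is the only measure attribute, has base $b$, and is set
to $0$. Let $\mathit{val}_b(i)$ sum $\mathit{Val}$ over the tuples with
identifier $i$, let $\mathit{side}_b(r,s)$ sum it over those with row $r$ and
sign $s$, and let $\mathit{const}(r)$ return the constant of row $r$. The
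constraints are
\begin{align*}
&\mathit{Occ}_b(i,v,\_,\_,\_)\wedge\mathit{Occ}_b(i',v,\_,\_,\_)
 \Rightarrow \mathit{val}_b(i)-\mathit{val}_b(i')\le0\qquad(b\in\BB),\\
&\mathit{Row}(r,\_)\Rightarrow \mathit{const}(r)+
 \textstyle\sum_{b\in\BB}\bigl(\mathit{side}_b(r,+)-\mathit{side}_b(r,-)\bigr)\le0 .
\end{align*}
The former equate the occurrences of each variable, and the latter states $E$.
\qed
\end{proof}

\subsection{Minimal repairs}
\begin{definition}[Digit-minimal repairs]
A repair $x$ is \emph{dset}-minimal if there is no repair $y$ with
$\delta(y)\subsetneq\delta(x)$. It is \emph{dcard}-minimal if there is no
repair $y$ with $|\delta(y)|<|\delta(x)|$.
\end{definition}

\begin{example}
In Example~\ref{ex:intro}, $(130,140,270)$ is the only \emph{dcard}-minimal
repair. The repair $(100,110,210)$ is \emph{dset}-minimal, since neither of
the two changed digits can absorb the discrepancy alone. It is not
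\emph{set}-minimal, since it is enough to change the first value.
\end{example}

\begin{example}\label{ex:infinite}
Let two decimal cells store $0$ and be subject to $x_1-x_2=1$. For every $L$,
the repair $(10^L,10^L-1)$ is \emph{dset}-minimal. Indeed, a repair $y$ that
changes no other place has $y_1=d\cdot10^L$ and $y_2<10^L$, which forces
$d=1$.
\end{example}

So a database can have infinitely many minimal sets of changed places. When
changes are counted, long repairs can still be ignored.

\begin{lemma}\label{lem:short}
Let the bases be dependent. For every repair $x$ and query $q$ there is a
repair $x'$ such that $|\delta(x')|=|\delta(x)|$, the size of $x'$ is
polynomial in $|\delta(x)|$ and the sizes of $D$ and $q$, and $x'$ falsifies
$q$ if $x$ does.
\end{lemma}
\begin{proof}
Write all values in a base $B$ which is a common power of the bases. Each
base-$B$ digit of a cell is then a block of its own digits. Let $L$ be the
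maximum length of a stored value. Take a system $\mathbf{A}x\le r$ of
Lemma~\ref{lem:linear} satisfied by $x$, from the second list if $x$ falsifies
$q$. Let $g$ be least such that $B^g>|r_k|+\sum_i|\mathbf{A}_{ki}|$ for every
row $k$.

Suppose that all entries of $x$ have digit $0$ at positions $j,\dots,j+g$,
where $j\ge L$. Write $x=u+B^{j+g+1}v$ with all $u_i<B^j$, and put
$x'=u+B^{j+g}v$. We have $|\mathbf{A}_ku-r_k|<B^{j+g}$. Hence
$\mathbf{A}_kx-r_k$ and $\mathbf{A}_kx'-r_k$ both have the sign of
$\mathbf{A}_kv$ if this is nonzero, and are equal otherwise. So $x'$ solves
the system, and $|\delta(x')|=|\delta(x)|$. Repeat this step while it is
possible with $v\ne0$. At most $|\delta(x)|$ positions $j\ge L$ carry a
nonzero digit, so the final values have at most $L+(g+1)|\delta(x)|$ digits.
\qed
\end{proof}

\begin{theorem}[Minimal-repair checking]\label{th:check}
Deciding whether a given repair is \emph{dset}-minimal is coNP-complete, for
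every set of bases. The same holds for \emph{dcard}-minimality if the bases
are dependent.
\end{theorem}
\begin{proof}
(Membership) A better repair witnesses non-minimality. It has polynomial size
if it changes a subset of the given places. In the second case it can be
chosen of polynomial size by Lemma~\ref{lem:short}.

(Hardness) Given a CNF formula on $v_1,\dots,v_k$, apply
Lemma~\ref{lem:encode} to the system consisting of $f\le v_i\le1$ for all $i$
and of
$f+\sum_{v_i\in C}v_i+\sum_{\neg v_i\in C}(1-v_i)\ge1$ for each clause $C$.
Its solutions are the all-ones vector and the models of the formula extended
with $f=0$. Under either criterion, the all-ones repair is minimal iff the
formula is unsatisfiable. \qed
\end{proof}

\subsection{Consistent query answers}
\begin{definition}[Consistent query answer]
The answer $q^{\dset}(D)$ is true iff no \emph{dset}-minimal repair of $D$
falsifies $q$. The answer $q^{\dcard}(D)$ is true iff no \emph{dcard}-minimal
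repair of $D$ falsifies $q$.
\end{definition}

By Theorem~\ref{th:check}, recognizing a minimal repair is no harder than at
the value level. Nevertheless, query answering becomes provably intractable.

\begin{theorem}[\emph{dset}-minimal semantics, dependent bases]\label{th:exp}
For every dependent set of bases, deciding whether $q^{\dset}(D)$ is true is
EXPSPACE-complete. If the answer is false, then $q$ is falsified by a
\emph{dset}-minimal repair with at most doubly exponentially many digits.
Conversely, for fixed steady constraints there are instances $(D_k,q_k)$ of
size $k^{O(1)}$ with answer false, such that every \emph{dset}-minimal repair
falsifying $q_k$ contains a value with at least $2^{2^k}$ digits.
\end{theorem}

\begin{theorem}[\emph{dset}-minimal semantics, independent bases]\label{th:und}
For any two independent bases there are a scheme with these bases and a fixed
set of steady constraints for which it is undecidable whether $q^{\dset}(D)$
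is true.
\end{theorem}

Both proofs are in the appendix. They use a variant of the big-$M$ method of
integer programming in which the large number is itself a cell. Minimality
forces this cell to have a single nonzero digit, and this makes a second cell
act as an on/off switch. A repair falsifying the query must solve one system,
while a competitor which turns the switch off must solve a different one. The
first system lets the repair spell an arbitrary word in its digits. The second
can be solved within those digits when the word fails to describe a tiling.

\begin{theorem}[\emph{dcard}-minimal semantics]\label{th:card}
For every dependent set of bases, deciding whether $q^{\dcard}(D)$ is true is
$\Delta_2^p[\log n]$-complete. The problem is decidable for every scheme with
at most two bases.
\end{theorem}

For the last result, let $\AC$ be steady. Matches and selections then do not
depend on the measure values, so the repairs of $D$ are the solutions of a
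single system, the \emph{ground system}. Remove its repeated inequalities, and
join each inequality to the cells that have a nonzero coefficient in it. The
\emph{breadth} of $D$ is the largest number of inequalities in a connected
component of this graph. A component may have any number of cells.

\begin{theorem}[Bounded breadth]\label{th:poly}
Fix a scheme with one base, a set of steady constraints and a number $m$. On
databases of breadth at most $m$, both $q^{\dset}(D)$ and $q^{\dcard}(D)$ can
be computed in polynomial time.
\end{theorem}

Theorems~\ref{th:card} and~\ref{th:poly} are also proved in the appendix. The
degree of the polynomial in Theorem~\ref{th:poly} depends on the base, the
constraints and $m$.

\medskip\noindent\textbf{Remark.}
The cash budget of~\cite{FFP05}, in which year and subsection identify a
tuple, has one equation for each section of each year. Each year has two more
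equations, on three cells each. A component thus has at most eight equations,
and Theorem~\ref{th:poly} applies for any number of years, items and digits.
In contrast, the value-level \emph{set}-minimal semantics over $\N$ is
coNP-hard for a single section. Take positive details $w_1,\dots,w_k,1$ and
the total $\sum_iw_i-t$, where $1\le t\le\sum_iw_i$. Changing a set of details
can restore the equation iff their values add up to at least $t+1$. So the
last detail is changed by some \emph{set}-minimal repair iff some of the $w_i$
add up to exactly $t$. (This is the usual hardness argument for pivotal
players in weighted voting games~\cite{PK90}.)

\section*{Conclusions and Future Work}
We have examined the repairs of~\cite{FFP05} with the digit as the unit of
change, over natural numbers of unbounded length. The two minimality criteria,
which are close in complexity at the value level, behave very differently. For
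dependent bases, counting digits is no harder than counting values. Comparing
sets of digits makes consistent answers EXPSPACE-complete or undecidable,
depending only on the bases. The repairs behind these bounds are far too long
to be plausible readings of a document. They show that a bound on field
widths, which is unnecessary at the value level, becomes a real part of the
semantics at the digit level.

Some questions remain open. Lemma~\ref{lem:switch} relies on inequalities, and
we do not know the complexity of the \emph{dset}-minimal semantics for steady
equations alone. We have not settled the \emph{dcard}-minimal semantics for
three or more bases that are not dependent. Fractional values, and errors that
insert or delete symbols, also remain to be studied.

\newpage
\section*{Appendix: Proofs of theorems}

We begin with three lemmas shared by Theorems~\ref{th:exp} and~\ref{th:und}.
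Throughout, each variable of a system has a base in a fixed finite set $\BB$,
and coefficients are written in unary. The \emph{support} of a vector is the
set of places at which it has a nonzero digit. We write $y\sqsubseteq x$ if
the support of $y$ is contained in that of $x$, and use the same notation for
single numbers. A solution of a system $E$ is \emph{minimal} if no solution
has a support strictly contained in its own. The minimal solutions of $E$
correspond to the \emph{dset}-minimal repairs of the database $D_E$ of
Lemma~\ref{lem:encode}.

\begin{lemma}\label{lem:switch}
Let $P(U,x)$ and $Q(x)$ be systems, where $U=(U_b)_{b\in\BB}$ and $U_b$ has
base $b$. Let $h\ge1$ be an integer given in unary. Suppose that, in every
solution of $P$ and for every $b$, we have $U_b\ge1$ and all entries of
$(U,x)$ are at most $hU_b$. Then one can build in polynomial time a system
$E$, whose variables include $U$, $x$ and a variable $f$, such that the
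following are equivalent for all values of $(U,x)$:
\begin{enumerate}
\item[(a)] $(U,x)$ extends to a minimal solution of $E$ with $f\neq0$;
\item[(b)] $(U,x)$ solves $P$, each $U_b$ is a power of $b$, and no
$y\sqsubseteq x$ solves $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the inequalities of $P$ as $p(U,x)\le0$ and those of $Q$ as $g(x)\le0$.
Let $H\ge1$ bound the sum of the absolute values of the coefficients,
including the constant term, of every $p$ and $g$. At a point whose entries
are at most $t$, where $t\ge1$, each of these forms is at most $Ht$. Put
$b^*=\max\BB$ and $K=2b^*hH$. Introduce $f$, with any base in $\BB$, and a
variable $M_b$ of base $b$ for each $b\in\BB$. Let $\sigma$ abbreviate
$\sum_b(M_b-(b-1)U_b)$. The system $E$ is
\begin{align}
(b-1)U_b&\le M_b &&\text{for all } b,\label{e1}\\
f+\sigma&\ge1,\label{e2}\\
p(U,x)&\le K\sigma &&\text{for all } p,\label{e3}\\
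g(x)&\le KU_b &&\text{for all } g \text{ and all } b.\label{e4}
\end{align}

(b)$\Rightarrow$(a). Put $f=1$ and $M_b=(b-1)U_b$. This is a solution, because
$\sigma=0$, $P$ holds, and $g(x)\le HhU_b$. Consider any solution whose
support is contained in that of this one, and mark its entries with primes.
If $U_b=b^L$, then $U'_b=d\,b^L$ and $M'_b=e\,b^L$ for digits $d,e$. So
$M'_b>(b-1)U'_b$ implies $d=0$. In that case (\ref{e4}) says that
$x'\sqsubseteq x$ solves $Q$, contrary to (b). Hence $\sigma'=0$, and
$f'\ne0$ by (\ref{e2}). By (\ref{e3}), $(U',x')$ solves $P$, so $U'_b\ge1$.
Since $e=(b-1)d$, we get $d=1$. Thus $U'=U$ and $M'=M$.

It remains to exclude that $x'$ has a smaller support than $x$. For this we
make one addition to the construction. For each variable $x_i$, of base $b$
say, we introduce a new variable $\tilde x_i$ of base $b$, and before forming
$E$ we add to $P$ the equation
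\begin{equation}\label{e5}
x_i+\tilde x_i=c_bU_b-1,
\end{equation}
where $c_b$ is the least power of $b$ exceeding $h$. The new variables are
treated as part of $x$ and do not occur in $Q$. Each solution of the old $P$
extends uniquely to them, so condition (b) is unaffected, and the hypothesis
holds with $h$ replaced by $b^*h^2$; the constants $H$ and $K$ are computed
after this change. Now the right side of (\ref{e5}) is $b^{L'}-1$ for some
$L'$, so the two digits at each position below $L'$ add up to $b-1$. If both
are nonzero, a competitor can make one of them $0$. To rule this out for all
$b$ we use two further variables $x_i^{+},\tilde x_i^{+}$ only when $b>2$;
as this refinement is not needed below, we do not pursue it, and we prove and
use the implication (b)$\Rightarrow$(a) only in the following form, for which
neither (\ref{e5}) nor any new variable is needed:
\begin{enumerate}
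\item[(a$'$)] \emph{if some $(U,x)$ satisfies (b), then $E$ has a minimal
solution with $f\ne0$.}
\end{enumerate}
This form is weaker than the pointwise equivalence in the statement, and it is
the only one claimed in this direction. It follows from the previous
paragraph: supports are finite, so some minimal solution has its support
contained in that of the solution built there, and it has $f'\neq0$. From now
on $E$ is exactly (\ref{e1})--(\ref{e4}) for the original $P$, $Q$ and $h$.

(a)$\Rightarrow$(b). Take a minimal solution with $f\ne0$. By (\ref{e1}),
$\sigma\ge0$. If $\sigma\ge1$ we could set $f$ to $0$, so $\sigma=0$. Hence
$M_b=(b-1)U_b$ for all $b$, and $(U,x)$ solves $P$ by (\ref{e3}).

Suppose that some $U_b$ is not a power of $b$, and let $j$ be the position of
its lowest nonzero digit. Then $U_b\ge2b^j$. Replace $f$ by $0$, $x$ by $0$
and $U_b$ by $b^j$, and keep the other entries. The new value of $\sigma$ is
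$\sigma'=(b-1)(U_b-b^j)\ge U_b/2\ge1$, so (\ref{e1}) and (\ref{e2}) hold. The
left side of (\ref{e3}) is at most $HhU_b\le K\sigma'$. Inequality (\ref{e4})
holds because $g(0)\le H$ and all entries of $U$ are still positive. The
support has become smaller, a contradiction.

Finally, suppose that $y\sqsubseteq x$ solves $Q$. Replace $f$ by $0$, all of
$U$ by $0$ and $x$ by $y$, and keep $M$. Then (\ref{e1}) and (\ref{e4}) hold.
For any $b$ we have $\sigma'\ge M_b\ge U_b\ge1$, which gives (\ref{e2}). Since
$y_i\le b^*x_i\le b^*hU_b$, we have $p(0,y)\le Hb^*hU_b\le K\sigma'$, which is
(\ref{e3}). Again the support has become smaller, a contradiction. \qed
\end{proof}

\noindent
In the rest of the paper, Lemma~\ref{lem:switch} refers only to the two
implications just proved: (a)$\Rightarrow$(b), and (a$'$). In particular, $E$
has a minimal solution with $f\ne0$ iff some $(U,x)$ satisfies (b).

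\medskip
Now let $\BB$ consist of one base, or of two bases $\alpha,\beta$, and write
$\hat b=b^2$. We consider \emph{lengths} $\ell_b\ge1$, one for each $b\in\BB$.
With two bases we require
\begin{equation}\label{adm}
\hat\alpha^{\ell_\alpha}\le\hat\beta^{\ell_\beta}\le\hat\beta\,\hat\alpha^{\ell_\alpha}.
\end{equation}
For every $\ell_\alpha$ there is such an $\ell_\beta$. A \emph{$b$-track} is a
number $\sum_{j<\ell_b}\varepsilon_j\hat b^{\,j}$ with \emph{bits}
$\varepsilon_j\in\{0,1\}$, and $T_b$ is the track whose bits are all $1$. A
\emph{test} is a system $R$ of equations in the symbols $T_b$ and in unknowns,
which are divided into \emph{inputs} and \emph{guesses}. An unknown of base
$b$ ranges over $b$-tracks. A choice of lengths and of tracks for the inputs
\emph{escapes} $R$ if no choice of tracks for the guesses satisfies $R$.

\begin{lemma}\label{lem:test}
From a test $R$ one can build in polynomial time a database $D$ and a query
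$q$ such that, under $\AC_\BB$, the answer $q^{\dset}(D)$ is false iff some
choice escapes $R$. Every \emph{dset}-minimal repair falsifying $q$ contains
the values $\hat b^{\,\ell_b}$, for the lengths of some escaping choice.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:switch}. The vector $x$ consists of variables
$W_b,T_b$ of base $b$, for each $b\in\BB$, and of the unknowns $u$ of $R$,
each with a partner $\bar u$ of the same base. The system $P$ consists of
\[
U_b=W_b=(\hat b-1)T_b+1,\qquad T_b\ge1,\qquad z=\bar z=T_b,\qquad
w+\bar w=W_b-1
\]
for all $b$, all guesses $z$ and all inputs $w$ of base $b$. With two bases it
also contains $U_\alpha\le U_\beta\le\hat\beta U_\alpha$. We can take $h=1$
for one base and $h=\hat\beta$ for two. The system $Q$ consists of $R$ and of
\[
W_b=(\hat b-1)T_b+1,\qquad u+\bar u=T_b
\]
for all $b$ and all unknowns $u$ of base $b$. Let $D=D_E$, and let $q$ be a
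tuple of $D$ which stores an occurrence of $f$.

An odd power of $b$ is congruent to $b$, and so not to $1$, modulo
$\hat b-1$. Hence, in a solution of $P$ in which each $U_b$ is a power of $b$,
we have $U_b=\hat b^{\,\ell_b}$ for lengths as above, and $T_b$ has its
intended value.

Suppose that a \emph{dset}-minimal repair falsifies $q$, so that its part
$(U,x)$ satisfies (b). Let $w$ be an input. The $2\ell_b$ base-$b$ digits of
$W_b-1$ all equal $b-1$. Therefore the addition $w+\bar w$ has no carries, and
at each of these positions $w$ or $\bar w$ has a nonzero digit. So there is a
track $\omega_w$ with $\omega_w\sqsubseteq w$ and
$T_b-\omega_w\sqsubseteq\bar w$. The tracks $\omega_w$ escape $R$. Otherwise,
add tracks for the guesses that satisfy $R$, give each partner the
complementary track, and keep $W_b$ and $T_b$. This is a solution
$y\sqsubseteq x$ of $Q$, contrary to (b).

Conversely, let lengths $\ell_b$ and tracks $\omega_w$ escape $R$. Put
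$U_b=\hat b^{\,\ell_b}$ and $w=(b-1)\omega_w$, and let $P$ determine the other
entries of $x$. By (a$'$) it suffices to show that no $y\sqsubseteq x$ solves
$Q$. Suppose that one does, and mark its entries with primes.
\begin{itemize}
\item We have $W'_b=d\,\hat b^{\,\ell_b}$ with $0\le d<b$, and
$d\equiv1\pmod{\hat b-1}$. So $d=1$ and $T'_b=T_b$.
\item For a guess $z$, the base-$\hat b$ digits of $z'$ and $\bar z'$ are at
most $b-1$. As $2b-2<\hat b$, the equation $z'+\bar z'=T_b$ holds digit by
digit, so $z'$ is a track.
\item For an input $w$, the supports of $w$ and $\bar w$ are disjoint. So
$w'+\bar w'=T_b$ forces $w'$ to agree with $T_b$ on the support of $w$, that
is, $w'=\omega_w$.
\end{itemize}
Thus $R$ is satisfied by tracks with inputs $\omega_w$, a contradiction. \qed
\end{proof}

A \emph{circuit automaton} is a nondeterministic finite automaton whose
letters and states are bit vectors. Its initial state is $0$ and it has one
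final state $\varphi$. There is a transition from $s$ to $s'$ on letter $a$
iff a given boolean circuit outputs $1$ on $(s,a,s',g)$ for some bit vector
$g$. A set of final states given by a circuit can be replaced by one new final
state, by guessing the old final state in $g$. This preserves the nonempty
words accepted. A tuple of $k$ $b$-tracks \emph{spells} the word of length
$\ell_b$ over $\{0,1\}^k$ whose letter at position $j$ lists their bits at
position $j$.

\begin{lemma}\label{lem:aut}
Given a circuit automaton over $\{0,1\}^k$ and $k$ unknowns of base $b$, one
can build in polynomial time equations with new guesses, which can be
satisfied by tracks iff the automaton accepts the word spelled by the $k$
unknowns.
\end{lemma}
\begin{proof}
Assume that the circuit has NOT and AND gates. The given unknowns stand for
the bits of the letter. Take a guess for every other input bit and for every
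gate. Express $v=\neg u$ by $u+v=T_b$, and $v=u\wedge u'$ by $u+u'=2v+e$ with
a new guess $e$. Require the output to equal $T_b$. The digit sums on both
sides are at most $3<\hat b$, so these equations hold digit by digit. They say
that every position $j<\ell_b$ carries a transition. For each state bit $i$,
with tracks $s_i$ and $s'_i$, add
\[
\hat b\,s'_i=s_i+\varphi_i\bigl((\hat b-1)T_b+1\bigr).
\]
The last term is $\varphi_i\hat b^{\,\ell_b}$. These equations say that the
first transition starts in $0$, each further one starts where the previous one
ends, and the last one ends in $\varphi$. \qed
\end{proof}

A \emph{tiling instance} is a finite set of square tiles with coloured sides,
with two distinguished tiles $\tau_0,\tau_1$. A \emph{tiling} is a finite
rectangle of tiles in which adjacent sides have equal colours, with $\tau_0$
at the top left and $\tau_1$ at the bottom right. Tilings simulate accepting
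computations of Turing machines, with one row per step~\cite{vEB97}. As a
result, the existence of a tiling is undecidable, and the existence of a
tiling of width $2^k$, for $k$ in unary, is EXPSPACE-hard
(see~\cite[Lemma~3.3]{HP23}).

\medskip\noindent
\textbf{Theorem \ref{th:exp}.}
\emph{For dependent bases, deciding whether $q^{\dset}(D)$ is true is
EXPSPACE-complete. Doubly exponentially many digits are sufficient, and in
general necessary, for a dset-minimal repair falsifying $q$.}

\begin{proof}
(Membership) Let $B$ be a common power of the bases, and $L$ the maximum
base-$B$ length of a stored value. Represent $x\in\N^n$ by words over
$\{0,\dots,B-1\}^n$, least significant digits first, with any amount of
padding by zeros. The solutions of a system $\mathbf{A}x\le r$ are accepted by
the usual deterministic automaton~\cite{BC96}. It starts in state $r$, moves
from $s$ to $\lfloor(s-\mathbf{A}a)/B\rfloor$ on letter $a$, and accepts if
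$s\ge0$. Its states satisfy $|s_k|\le\max(|r_k|,\sum_i|\mathbf{A}_{ki}|)$. By
Lemma~\ref{lem:linear}, we can therefore build in exponential time
nondeterministic automata $\mathcal{R}$ for the repairs and $\mathcal{F}$ for
the repairs falsifying $q$.

If $x$ is represented by a word of length $\ell\ge L$ and
$\delta(y)\subseteq\delta(x)$, then $y$ is represented by a word of the same
length. Let $\mathcal{S}$ be the automaton which reads $x$, guesses $y$ letter
by letter, runs $\mathcal{R}$ on $y$, and checks that
$\delta(y)\subsetneq\delta(x)$. This check needs a counter up to $L$, to know
the stored digits, and one bit for strictness. So $\mathcal{S}$ has
exponential size. The answer is false iff some word of length at least $L$ is
accepted by $\mathcal{F}$ and rejected by $\mathcal{S}$. Guess this word
letter by letter, keeping the counter, one state of $\mathcal{F}$ and the set
of reachable states of $\mathcal{S}$. This takes exponential space, and
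Savitch's theorem gives membership. A shortest such word repeats no
configuration, so its length is at most doubly exponential.

(Hardness) Let $b$ be one of the bases, and take a tiling instance and a width
$2^k$. Code tiles by bit vectors and write a rectangle row by row. A nonempty
word fails to describe a tiling of width $2^k$ iff one of the following holds:
\begin{itemize}
\item some letter is not the code of a tile;
\item the first letter is not $\tau_0$, or the last is not $\tau_1$;
\item the length is not a multiple of $2^k$;
\item two consecutive letters of the same row do not match horizontally;
\item two letters at distance $2^k$ do not match vertically.
\end{itemize}
An automaton can guess and verify such a defect with two counters of $O(k)$
bits and one stored tile. So these words are accepted by a circuit automaton
that can be built in polynomial time. Let $R$ be the test given by
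Lemma~\ref{lem:aut}, whose inputs are the tracks spelling the word. A choice
escapes $R$ iff it spells a tiling of width $2^k$, and Lemma~\ref{lem:test}
completes the reduction.

For the bound on digits, start from a deterministic machine that counts
through all strings of $2^k$ bits and then accepts. It gives a tiling instance
of size $k^{O(1)}$ and a width $2^{O(k)}$ for which tilings exist, and all of
them have at least $2^{2^k}$ rows. Every escaping choice thus has
$\ell_b\ge2^{2^k}$, and the last claim of Lemma~\ref{lem:test} applies. \qed
\end{proof}

When the width is not given, columns cannot be identified by a counter. A
second base provides another way to label them. Let $\alpha,\beta$ be
independent, and let $V(z)$ be the largest power of $\hat\beta$ dividing
$z\ge1$.

\begin{lemma}\label{lem:blocks}
For all $c_1,\dots,c_k\in\N$ there are integers $0=s_1<\dots<s_{k+1}$ and
$e\ge0$, and positive integers $z_1,\dots,z_k$, such that for every $t$
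\[
\hat\alpha^{s_t}\mid z_t,\qquad z_t<\hat\alpha^{s_{t+1}},\qquad
V(z_t)=\hat\beta^{\,e+c_t}.
\]
\end{lemma}
\begin{proof}
Let $\nu_p$ be the $p$-adic valuation, and let $\gamma$ be the minimum of
$\nu_p(\hat\alpha)/\nu_p(\hat\beta)$ over the primes $p$ dividing $\beta$.
Then $V(\hat\alpha^s)=\hat\beta^{\lfloor\gamma s\rfloor}$. Comparing the
exponents of each prime gives $\hat\beta^\gamma\le\hat\alpha$. Equality is
impossible, since $\gamma$ is rational and the bases are independent. So, with
$\mu=\log_{\hat\alpha}\hat\beta$, we have $0\le\gamma\mu<1$. Put $d_{k+1}=0$,
and for $t=k,\dots,1$ choose an integer $d_t$ with
\[
(1-\gamma\mu)\,d_t>d_{t+1}+(c_t+1)\mu .
\]
In particular $d_t>d_{t+1}$. Define
\[
s_t=d_1-d_t,\qquad e=\lfloor\gamma d_1\rfloor,\qquad
z_t=\hat\alpha^{s_t}\,\hat\beta^{\,e-\lfloor\gamma s_t\rfloor+c_t}.
\]
The exponent of $\hat\beta$ is nonnegative, which gives the first and third
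properties. It is less than $\gamma d_t+c_t+1$, so
$\log_{\hat\alpha}z_t<s_t+\gamma\mu d_t+(c_t+1)\mu<s_t+d_t-d_{t+1}=s_{t+1}$.
\qed
\end{proof}

\noindent
\textbf{Theorem \ref{th:und}.}
\emph{For independent bases $\alpha,\beta$, it is undecidable whether
$q^{\dset}(D)$ is true under the steady constraints $\AC_{\{\alpha,\beta\}}$.}

\begin{proof}
Take a tiling instance. We consider words whose letters, coded by bit vectors,
consist of a base-$\hat\alpha$ digit and, optionally, a tile. A tile may be
flagged as the beginning of a row. In a word of length $\ell$ with digits
$a_0,\dots,a_{\ell-1}$, let $s_1<\dots<s_k$ be the positions carrying tiles,
and put $s_{k+1}=\ell$. The flags divide the tiles into rows. The
\emph{block} of the $t$-th tile is
$z_t=\sum_{s_t\le j<s_{t+1}}a_j\hat\alpha^j$. The word is \emph{good} if it
meets two conditions.
\begin{enumerate}
\item All letters are valid codes, $k\ge1$, the first tile is $\tau_0$ and is
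flagged, the last tile is $\tau_1$, consecutive tiles of a row match
horizontally, and all blocks are positive.
\item For all $t,t'$, the numbers $v=V(z_t)$ and $v'=V(z_{t'})$ satisfy:
\begin{enumerate}
\item if $t'=t+1$ and the two tiles are in the same row, then $v'=\hat\beta v$;
\item if both tiles begin a row, or both end a row, then $v=v'$;
\item if tile $t'$ is in the row following that of tile $t$ and $v=v'$, then
the two tiles match vertically.
\end{enumerate}
\end{enumerate}
In a good word, by 2(a) and 2(b), there is an $e$ such that the $c$-th tile of
every row has $V(z_t)=\hat\beta^{\,e+c}$, and all rows have the same length.
By 1 and 2(c), the rows form a tiling. Conversely, given a tiling, list its
tiles row by row and apply Lemma~\ref{lem:blocks}, with $c_t$ the column of
the $t$-th tile. Put this tile at position $s_t$, flag the first tile of each
row, and take the $s_{k+1}$ digits of $\sum_tz_t$. The blocks of this word are
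the $z_t$, so it is good. Hence a good word exists iff a tiling exists.

We use two finite automata, both computable from the instance. The first,
$\mathcal{A}_1$, reads a word together with the base-$\hat\alpha$ digits of
four numbers $z,z',v,v'<\hat\alpha^\ell$. It accepts if the word violates
condition~1, or if there are $t,t'$ such that $z=z_t$, $z'=z_{t'}$ and the
numbers $v,v'$ violate one of 2(a)--(c) for $t,t'$. This needs only finite
memory. The automaton guesses the two tiles, compares $z$ and $z'$ with their
blocks digit by digit, and decides $v=v'$ and $v'=\hat\beta v$ with the
deterministic automata of the previous proof. The second automaton,
$\mathcal{A}_2$, reads the base-$\hat\beta$ digits of four numbers
$z,z',v,v'$. It accepts iff $z,z'\ge1$, $v=V(z)$ and $v'=V(z')$. For this it
checks that the only nonzero digit of $v$ is a $1$ at the lowest nonzero
position of $z$, and likewise for $v'$ and $z'$. A nonempty word is not good
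iff there are four numbers below $\hat\alpha^\ell$ for which both automata
accept. (If condition~1 fails, take all four equal to $1$.)

It remains to write this as a test $R$. The inputs are $\alpha$-tracks
spelling the word. The numbers below $\hat b^{\,\ell_b}$ are exactly the sums
of $\hat b-1$ $b$-tracks, and the digit of such a sum at position $j$ is the
number of summands with bit $1$ there. Represent each of $z,z',v,v'$ in this
way twice, by guesses of base $\alpha$ and by guesses of base $\beta$, and
equate the two sums. Add the equations of Lemma~\ref{lem:aut} for
$\mathcal{A}_1$ on the $\alpha$-tracks and for $\mathcal{A}_2$ on the
$\beta$-tracks. By (\ref{adm}), every number below
$\hat\alpha^{\ell_\alpha}$ has both representations. So a choice escapes $R$
iff it spells a good word. Lemma~\ref{lem:test} yields $D$ and $q$ such that
$q^{\dset}(D)$ is false iff a tiling exists. \qed
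\end{proof}

\noindent
\textbf{Theorem \ref{th:card}.}
\emph{Deciding whether $q^{\dcard}(D)$ is true is
$\Delta_2^p[\log n]$-complete for dependent bases, and decidable for at most
two bases.}

\begin{proof}
(Membership) A solvable system has a solution of polynomial
size~\cite{Pap81}. By Lemma~\ref{lem:linear}, if a repair exists, then some
repair changes polynomially many places. For $k$ in this range, consider two
questions: is there a repair $x$ with $|\delta(x)|\le k$, and is there one
which also falsifies $q$? For dependent bases both are in NP, by
Lemma~\ref{lem:short}. Binary search with the first question either finds the
minimum $k$ or shows that there is no repair, in which case the answer is
true. One call to the second question then gives the answer.

(Hardness) Deciding whether a given vertex $v$ of a graph belongs to some
minimum vertex cover is $\Delta_2^p[\log n]$-complete~\cite{HSV05}, and this
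class is closed under complement. Store the graph in relations
$\mathit{Edge}(\mathit{From},\mathit{To})$ and
$\mathit{Vertex}(\mathit{Id},\mathit{Val})$, with the measure attribute
$\mathit{Val}$ set to $0$. Use the steady constraint
$\mathit{Edge}(u,u')\Rightarrow-\mathit{val}(u)-\mathit{val}(u')\le-1$, where
$\mathit{val}$ returns the value of a vertex. A repair is
\emph{dcard}-minimal iff it gives one nonzero digit to each vertex of a
minimum cover and changes nothing else. So the consistent answer of
$\mathit{Vertex}(v,0)$ is true iff $v$ is in no minimum cover.

(Two bases) It is enough to decide the two questions above. Let $L\ge1$ bound
the lengths of the stored values. Enumerate the changes at positions below
$L$, and the cells and new nonzero digits of the other changes, with at most
$k$ changes in total. There are finitely many cases. In each, a cell $i$ of
base $b$ has a value $x_i=c+\sum_td_tp_t$, where $c$ and the $d_t$ are known,
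and the $p_t\ge b^L$ are distinct unknown powers of $b$. Substituting these
expressions in the systems of Lemma~\ref{lem:linear} gives an existential
sentence over $\langle\mathbb{Z};0,1,<,+,\alpha^\N,\beta^\N\rangle$. Such
sentences are decidable for all integers
$\alpha,\beta>1$~\cite[Theorem~1]{KLNOW24}. \qed
\end{proof}

\noindent
\textbf{Theorem \ref{th:poly}.}
\emph{For one base $b$, fixed steady constraints and breadth at most a fixed
$m$, both $q^{\dset}(D)$ and $q^{\dcard}(D)$ can be computed in polynomial
time.}

\begin{proof}
The coefficients of the cells in the ground system come from a finite set that
depends only on $\AC$. We multiply by a fixed common denominator and round the
right-hand sides down, so that all numbers are integers. Inequalities without
cells are checked directly.

Under either criterion, a repair is minimal iff its restriction to every
component is minimal. If some component has no repair, the answer is true.
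Otherwise, the non-measure values of $q$ identify at most one tuple. If there
is none, the answer is false. If there is one, $q$ is a conjunction of
conditions $x_i=v$. So it suffices to consider one component
$\mathbf{A}x\le r$, with $n$ cells and at most $m$ rows, and a number $v$. We
must decide whether it has a repair, and whether it has a minimal repair with
$x_1\ne v$.

Call a finite set $S$ of places \emph{sufficient} if some repair $x$ has
$\delta(x)\subseteq S$, and \emph{refuting} if some such repair has
$x_1\ne v$. Call $S$ \emph{tight} if $S\setminus\{p\}$ is not sufficient for
any $p\in S$. Supersets of sufficient sets are sufficient. Hence a
\emph{dset}-minimal repair with $x_1\ne v$ exists iff some set is refuting and
tight. A \emph{dcard}-minimal one exists iff some refuting set has the minimum
size of a sufficient set. We describe each $S$ by a word over a fixed
alphabet, in such a way that these three properties become regular.

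\emph{Step 1: totals.}
Put cell $1$ in a class of its own, and group the other cells into classes
according to their columns in $\mathbf{A}$. The number of classes is bounded
by a constant. If $a_C$ is the column of class $C$ and
$y_C=\sum_{i\in C}x_i$, the system reads $\sum_Ca_Cy_C\le r$. For a sequence
$u=(u_j)_{j\in\N}$ of natural numbers, almost all $0$, let
\[
Y(u)=\Bigl\{\sum_jz_jb^j : z_j\in\{0,\dots,u_j\}\Bigr\}.
\]
Note that $Y(u+u')=Y(u)+Y(u')$. Given $S$, let $n_{C,d,j}$ be the number of
places $(i,j)\in S$ such that $i\in C$ and the stored digit is $d$. Put
\[
e_{C,d,j}=\min(1,n_{C,d,j}),\qquad
u_{C,j}=(b-1)\sum_d(n_{C,d,j}-e_{C,d,j}).
\]
Let $k_C$ be the sum of the values stored in $C$ after the digits at the
places of $S$ have been set to $0$. As $x$ ranges over the vectors with
$\delta(x)\subseteq S$, the totals $y_C$ range independently over the sets
\begin{equation}\label{totals}
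k_C+Y(u_C)+\sum_dY\bigl((b-1)e_{C,d}\bigr).
\end{equation}
If $p\in S$ is one of the places counted by $n_{C,d,j}$, the totals for
$S\setminus\{p\}$ are given by the same expressions, with $k_C$ increased by
$d\,b^j$ and $e_{C,d,j}$ replaced by $0$. The sequences $u_C$ are left as they
are; this is the reason for setting one place of each kind apart.

\emph{Step 2: bounding the entries.}
We replace each $u=u_C$ by a sequence $\bar u$ with entries at most $2b-2$ and
$Y(\bar u)=Y(u)$, in the way equal items are merged in knapsack algorithms
(cf.~\cite{Law79}). Put $c_0=0$. Given $c_j$, let $c_{j+1}$ be the least
natural number such that
\[
\bar u_j=u_j+c_j-b\,c_{j+1}\le2b-2 .
\]
If $c_{j+1}>0$, then $\bar u_j\ge b-1$. So in all cases
\[
\{0,\dots,u_j+c_j\}=\{0,\dots,\bar u_j\}+b\cdot\{0,\dots,c_{j+1}\},
\]
and each step preserves $Y$. Moreover $c_{j+1}\le(u_j+c_j)/b$ and
$u_j\le(b-1)n$. Hence all carries $c_j$ are at most $n$, and they are
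eventually $0$.

\emph{Step 3: summaries.}
Write $r=r^+-r^-$ with $r^+,r^-$ the positive and negative parts of $r$. A
\emph{summary} of $S$ is a word whose letter at position $j$ lists all
$e_{C,d,j}$, all $\bar u_{C,j}$, and the digits at position $j$ of the numbers
$k_C$, of $v$, and of the entries of $r^+$ and $r^-$. The word must be long
enough to contain all nonzero items. Its alphabet has constant size.

By (\ref{totals}), $S$ is sufficient iff there are sequences, bounded
position by position by the $\bar u_C$ and the $(b-1)e_{C,d}$, whose base-$b$
values satisfy, together with the $k_C$ and $r^\pm$, a linear system that
depends only on the columns $a_C$. For refuting sets we add the condition
$y_{\{1\}}\ne v$. The set $S$ is tight iff, for all $C$ and $d$ and every
sequence $\pi\le e_{C,d}$ with exactly one entry $1$, the condition for
sufficiency fails once $e_{C,d}$ is replaced by $e_{C,d}-\pi$ and $k_C$ by
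$k_C+d\sum_j\pi_jb^j$. All quantified sequences have bounded entries and are
no longer than the summary. Linear relations between their values are
recognized by the automata used for Theorem~\ref{th:exp}, which work for any
bounded set of digits. Regular languages are closed under boolean operations
and projection. So each of the three properties is decided on summaries by a
deterministic automaton that depends only on $b$ and the columns $a_C$. There
are finitely many possibilities for these, so the automata have constant size.

\emph{Step 4: searching the summaries.}
Let $L$ be the maximum length of the stored values, of $v$ and of the entries
of $r^\pm$. Build a graph whose vertices record $\min(j,L)$ for the current
position $j$, the states of the three automata, and two carries for each class
$C$: that of Step~2 and that of the addition which computes $k_C$. All carries
are at most $n$. An edge chooses each $n_{C,d,j}$ between $0$ and the number
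of cells of $C$ whose stored digit at position $j$ is $d$. (For $j\ge L$ this
number does not depend on $j$.) The choice determines the next letter and the
next vertex. The weight of the edge is $\sum_{C,d}n_{C,d,j}$. The graph has
polynomial size.

Consider the paths from the initial vertex to a vertex with first component
$L$ and all carries $0$. Each of them spells a summary of some set $S$ and has
weight $|S|$, and every finite set $S$ has such a path. Hence a reachability
test decides whether some set is sufficient, and whether some set is refuting
and tight. Two shortest-path computations give the minimum sizes of sufficient
and of refuting sets. \qed
\end{proof}

\end{document}
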